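\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cL}{\mathcal L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cmin}{\underline c}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\title{\bf\Large A Sharp Relative Error Criterion for Linear and Superlinear Dual Convergence of the Augmented Lagrangian Method on Smooth Convex Programs with a KKT Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

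\begin{abstract}
We study the augmented Lagrangian method with the relative error criterion of Eckstein and Silva. The problems are convex programs that have a KKT point and whose data have locally Lipschitz gradients, apart from a possible piecewise linear-quadratic term in the objective. We assume no error bound, second-order condition or constraint qualification, and the solution sets may be unbounded. We add the test $(1+\|x\|)\|y\|\le\omega(\|u\|)$, where $y$ is a subgradient of the subproblem at $x$ and $u$ is the residual of feasibility and complementarity, and prove a dichotomy. If $\omega(t)=O(t^2)$, then on every such program, and for all penalty parameters $c_k$ bounded away from zero, the multipliers eventually converge Q-linearly with modulus $O(1/c_k)$. For every other $\omega$, and in particular for the original criterion, there is a $C^\infty$ program in two variables on which some admissible iterates do not converge Q-linearly, whatever the positive tolerance parameter and the nondecreasing penalties. For constant penalties, even the general $o(k^{-1/2})$ bound on the best residual then cannot be improved. For the same class of programs we also give a proximal variant whose penalties stay bounded, whose primal sequence converges, and whose multipliers converge at any prescribed R-linear rate.
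\end{abstract}

\section{Introduction}

The augmented Lagrangian method of Hestenes \cite{hes} and Powell \cite{pow} owes much of its value to its \emph{fast} convergence: the multipliers converge Q-linearly, with a modulus that tends to zero as the penalty parameter grows. For nonlinear programs, the theorems that guarantee this behavior carry a regularity hypothesis. The classical one combines second-order sufficiency, linear independence and strict complementarity \cite{ber}. It has been weakened to second-order sufficiency alone \cite{fs} and, for equality constraints, to noncriticality of the multiplier \cite{iks}. In convex programming one assumes instead a Lipschitzian property of the dual solution mapping \cite{roc76,luque}, quadratic growth of the dual problem \cite{cst}, or a structural condition such as strict complementarity \cite{ldz}. These hypotheses concern the unknown solution and can rarely be checked in advance.

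In practice the subproblems are solved approximately. Eckstein and Silva \cite{es} designed a relative error criterion that needs only a subgradient and a single tolerance $\sigma\in[0,1)$. To obtain convergence of the whole dual sequence they added a second test, quadratic in the multiplier step, which Alves and Svaiter \cite{as} later showed to be superfluous for that purpose. Zhao and Chen \cite{zc} asked whether the criterion retains fast convergence. They proved that it does if the Karush--Kuhn--Tucker (KKT) solution mapping is locally upper Lipschitz continuous with modulus $\hat\kappa$ and the penalties satisfy $\liminf c_k>2\hat\kappa(\sigma+\sqrt\sigma)$. The recent rate analysis of a proximal version \cite{yzlt} also needs a primal-dual error bound and a threshold on the penalties.

The aim of this paper is to determine, for smooth convex programs, whether any regularity hypothesis is needed, and how accurately the subproblems must be solved if none is made. We consider
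\begin{equation}\label{prob}
\min_{x\in\cX}\ f(x)\qquad\text{s.t.}\qquad h(x)=0,\quad g(x)\le0 .
\end{equation}
Here $\cX$ is a Euclidean space, $f$ is closed, proper and convex, $h:\cX\to\R^{m_1}$ is affine, and the components of $g:\cX\to\R^{m_2}$ are convex and continuously differentiable. Our only further assumption, stated precisely in Sect.~\ref{sec:eb}, is that a KKT point exists and that the data are smooth. It holds if each $\nabla g_i$ is locally Lipschitz and $f$ is the sum of a convex function with locally Lipschitz gradient and a convex piecewise linear-quadratic function, such as the indicator of a box or the $\ell_1$-norm.

Let $y^k$ be the subgradient of the $k$-th subproblem at $x^k$, and let $u^k$ be the multiplier step divided by $-c_k$. We supplement the criterion of \cite{es} with the test $(1+\|x^k\|)\|y^k\|\le\omega(\|u^k\|)$. Under the assumption above we prove the following.
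\begin{enumerate}
\item If $\omega(t)=O(t^2)$ as $t\downarrow0$, the multipliers eventually converge Q-linearly with modulus $\kappa/\sqrt{\kappa^2+c_k^2}$ for some constant $\kappa$ (Theorem~\ref{thm:main}). The penalties need only be bounded away from zero, and the constant in $O(t^2)$ may be arbitrarily large. As a consequence, the usual rule for increasing the penalty is triggered only finitely often (Corollary~\ref{cor:pen}).
\item For every other $\omega$ and every $\sigma>0$, Q-linear convergence can fail on a $C^\infty$ program with two variables, one linear constraint and a unique KKT point (Theorem~\ref{thm:neg}). There is no intermediate worst-case rate: with a constant penalty, the best residual can be as slow as the general $o(k^{-1/2})$ bound allows.
\item If the quadratic test is imposed only when the residual fails to decrease sufficiently, the multipliers still converge R-linearly for bounded penalties. Under the error bound of \cite{zc} and with large penalties, this version coincides with the method of \cite{es} (Theorem~\ref{thm:safe}).
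\item With a vanishing proximal term, the whole primal sequence converges, the penalties stay bounded, and the multipliers converge at any prescribed R-linear rate (Theorem~\ref{thm:primal}).
\end{enumerate}
Thus the quadratic test, which is not needed for convergence, is exactly what is needed within this family of tests for fast convergence on all smooth convex programs.

Several ingredients have antecedents. For linear equality constraints, quadratic growth of the dual is the familiar duality between smoothness and strong convexity. For nonlinear constraints, the closest result we know is due to Rockafellar \cite{roc23}, who derives dual growth from polyhedrality and a bound on the Hessian, under strong variational sufficiency. Lemma~\ref{lem:eb} uses this mechanism without any sufficiency condition. Tolerances quadratic in the multiplier step appear in \cite{roc76}, for the optimality gap of the subproblem and with vanishing coefficients, and computable versions are given in \cite{cst} under Robinson's constraint qualification. Stationarity tests weighted by $1+\|x\|$ are used in \cite{lrs}. We are not aware of an earlier proof of fast convergence for all smooth convex programs with a KKT point, even with exact subproblem solutions, or of a converse such as Theorem~\ref{thm:neg}. Our results do not contain those of \cite{cst,zc}, which allow more general nonsmooth objectives.

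Sect.~\ref{sec:pre} collects preliminaries, and Sect.~\ref{sec:alg} states the algorithm and its global properties. Sect.~\ref{sec:rate} proves the dichotomy, Sect.~\ref{sec:var} treats the two variants, and Sect.~\ref{sec:con} concludes.

\subsection*{Notation}
Unless a subscript is shown, norms of vectors are Euclidean. For a nonempty closed convex set $S$, we write $\Pi_S$ for the projection onto $S$ and $\dist(\cdot,S)$ for the distance to $S$. Maxima and minima of vectors are taken componentwise. The letter $C$ denotes positive constants that do not depend on the iteration index and may change from line to line.

\section{Preliminaries}\label{sec:pre}

Write $p=(\lambda,\mu)$ and $P:=\R^{m_1}\times\R^{m_2}_+$. The Lagrangian of \eqref{prob} is
\[
\cL(x,p):=f(x)+\ip{\lambda}{h(x)}+\ip{\mu}{g(x)}\qquad(p\in P),
\]
extended by $-\infty$ for $p\notin P$, and the dual function is $d(p):=\inf_x\cL(x,p)$. At points where $\cL$ is finite, the relation $(y,u)\in\partial\cL(x,p)$ means that
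\begin{equation}\label{subdiff}
\cL(z,p)\ge\cL(x,p)+\ip{y}{z-x},\qquad \cL(x,q)\le\cL(x,p)-\ip{u}{q-p}\qquad\forall z,q .
\end{equation}
The mapping $\partial\cL$ is maximal monotone, so its graph is closed \cite[Sect.~37]{rocbook}. Its zeros are the solutions of the KKT system
\begin{equation}\label{kkt}
0\in\partial f(x)+\nabla h(x)\lambda+\nabla g(x)\mu,\quad h(x)=0,\quad g(x)\le0,\quad\mu\ge0,\quad\ip{\mu}{g(x)}=0 .
\end{equation}
We assume throughout that \eqref{kkt} is solvable. Its solution set is then $X^*\times P^*$, the product of the primal and dual solution sets. Let $f^*$ be the optimal value and put $D(p):=\dist(p,P^*)$.

For $p^*\in P^*$ one has $\cL(x,p^*)\ge f^*$ for all $x$. Taking $q=p^*$ in \eqref{subdiff}, we find that every $(y,u)\in\partial\cL(x,p)$ satisfies
\begin{equation}\label{master}
f^*-\cL(z,p)\le\ip{y}{x-z}+\ip{u}{p-p^*}\qquad\forall z\in\cX,\ p^*\in P^* .
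\end{equation}
For $z\in X^*$ the left side is nonnegative. The rate analysis will use \eqref{master} at a point $z$ slightly off $X^*$.

\section{An Inexact Augmented Lagrangian Method}\label{sec:alg}

For $c>0$, the augmented Lagrangian is
\begin{align*}
\cL_c(x,p)&:=\sup_q\Big\{\cL(x,q)-\frac1{2c}\|q-p\|^2\Big\}\\
&\phantom{:}=f(x)+\ip{\lambda}{h(x)}+\frac c2\|h(x)\|^2+\frac1{2c}\Big(\|\max\{0,\mu+cg(x)\}\|^2-\|\mu\|^2\Big).
\end{align*}

\begin{center}
\fbox{\begin{minipage}{.96\textwidth}
\begin{algo}\label{alg}
{\bf The relative error method with a tolerance function $\omega$.}
\end{algo}
Let $\sigma\in[0,1)$, $\omega:[0,\infty)\to[0,\infty]$, $p^0\in P$ and $w^0\in\cX$. The penalties may be chosen adaptively, subject to $\cmin:=\inf_kc_k>0$. For $k=1,2,\dots$,
\begin{enumerate}
\item[\bf 1.] find $x^k$ and $y^k\in\partial_x\cL_{c_k}(x^k,p^{k-1})$ such that, with $u^k:=\big(-h(x^k),\,\min\{\mu^{k-1}/c_k,-g(x^k)\}\big)$,
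\begin{gather}
\frac2{c_k}\big|\ip{w^{k-1}-x^k}{y^k}\big|+\|y^k\|^2\le\sigma\|u^k\|^2,\label{ES}\\
(1+\|x^k\|)\,\|y^k\|\le\omega(\|u^k\|);\label{OM}
\end{gather}
\item[\bf 2.] set $p^k:=p^{k-1}-c_ku^k$ and $w^k:=w^{k-1}-c_ky^k$.
\end{enumerate}
\end{minipage}}
\end{center}

Step 2 contains the usual multiplier update, and $\omega\equiv+\infty$ gives the method of \cite{es}. A \emph{run} is any infinite sequence of iterates allowed by these rules. We write $D_k:=D(p^k)$.

By the chain rule, $y^k\in\partial_x\cL(x^k,p^k)$. Moreover, $p^k$ attains the supremum that defines $\cL_{c_k}(x^k,p^{k-1})$. Hence $(y^k,u^k)\in\partial\cL(x^k,p^k)$. Since $\|y^k\|\le\|u^k\|$ by \eqref{ES}, the number $\|u^k\|$ measures the whole KKT residual. For $x^*\in X^*$ and $p^*\in P^*$, Step 2 and \eqref{master} give
\begin{equation}\label{dualstep}
\begin{aligned}
\|p^{k-1}-p^*\|^2-\|p^k-p^*\|^2&=c_k^2\|u^k\|^2+2c_k\ip{u^k}{p^k-p^*}\\
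&\ge c_k^2\|u^k\|^2-2c_k\ip{y^k}{x^k-x^*}.
\end{aligned}
\end{equation}
The next result is from \cite{es}. We recall its short proof.

\begin{theorem}\label{thm:glob}
For every run of Algorithm~\ref{alg} and every $(x^*,p^*)\in X^*\times P^*$,
\begin{equation}\label{fejer}
\|w^k-x^*\|^2+\|p^k-p^*\|^2+(1-\sigma)c_k^2\|u^k\|^2\le\|w^{k-1}-x^*\|^2+\|p^{k-1}-p^*\|^2 .
\end{equation}
Thus $(w^k,p^k)$ stays in a bounded set determined by the starting point, $(y^k,u^k)\to0$, and $\min_{1\le i\le k}\|u^i\|=o(k^{-1/2})$. All accumulation points of $\{x^k\}$ belong to $X^*$.
\end{theorem}

\begin{proof}
Step 2 and \eqref{ES} yield
$\|w^k-x^*\|^2\le\|w^{k-1}-x^*\|^2-2c_k\ip{y^k}{x^k-x^*}+\sigma c_k^2\|u^k\|^2$.
Together with \eqref{dualstep} this gives \eqref{fejer}. The sequence $\{(w^k,p^k)\}$ is therefore bounded and $\sum_k\|u^k\|^2<\infty$, which proves the statements on the residuals. The last claim holds because the graph of $\partial\cL$ is closed.
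\end{proof}

\section{Convergence Rate Analysis}\label{sec:rate}

We first derive an error bound from smoothness alone. We then prove the rate under a quadratic tolerance, and finally show that no larger tolerance suffices.

\subsection{An error bound implied by smoothness}\label{sec:eb}

\begin{assumption}\label{ass}
The system \eqref{kkt} is solvable. There exist $\bar x\in X^*$, $r\in(0,1]$ and $\ell>0$ such that $\partial f(\bar x)$ is a polyhedron and, whenever $\|\zeta\|\le r$,
\begin{align*}
f(\bar x+\zeta)&\le f(\bar x)+\sup_{q\in\partial f(\bar x)}\ip q\zeta+\ell\|\zeta\|^2,\\
g_i(\bar x+\zeta)&\le g_i(\bar x)+\ip{\nabla g_i(\bar x)}\zeta+\ell\|\zeta\|^2,\qquad i=1,\dots,m_2 .
\end{align*}
\end{assumption}

\begin{remark}
The assumption bounds curvature from above only, so the data may be arbitrarily flat. The conditions on $f$ hold at every point for a convex function with locally Lipschitz gradient, and for a finite maximum of such functions. They also hold at every point of the domain of a convex piecewise linear-quadratic function. Indeed, its subdifferential is a polyhedron whose support function is the directional derivative \cite[Proposition~10.21]{rw}, and it has finitely many polyhedral pieces. Sums of these functions are covered as well. For such objectives, and for locally Lipschitz $\nabla g_i$, the assumption therefore says only that a KKT point exists.
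\end{remark}

\begin{lemma}\label{lem:eb}
Suppose that Assumption~\ref{ass} holds, and let $\Omega\subset P$ be bounded. There are constants $\gamma,\kappa_0>0$ with the following properties.
\begin{enumerate}
\item[(a)] For each $p\in\Omega$ there is a point $z$ with
\[
\|z-\bar x\|\le\min\{1,D(p)\}\qquad\text{and}\qquad \cL(z,p)\le f^*-\gamma D(p)^2 .
\]
\item[(b)] If $p\in\Omega$ and $(y,u)\in\partial\cL(x,p)$, then
\begin{equation}\label{eb}
D(p)\le\kappa_0\Big(\|u\|+\sqrt{(1+\|x\|)\|y\|}\Big).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $p\in P$ put $Ap:=\nabla h(\bar x)\lambda+\nabla g(\bar x)\mu$ and $\beta(p):=-\ip\mu{g(\bar x)}\ge0$. Let $v(p)$ be the element of least norm in $Ap+\partial f(\bar x)$. Since the KKT set is a product,
\[
P^*=\{p\in P:\ -Ap\in\partial f(\bar x),\ \beta(p)=0\}.
\]
This is a finite system of linear inequalities and equations. At $p\in P$ its violation is at most a constant times $\|v(p)\|+\beta(p)$, because $\|v(p)\|=\dist(-Ap,\partial f(\bar x))$. Hoffman's theorem \cite{hof} gives $H>0$ with
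\begin{equation}\label{hoffman}
D(p)\le H\big(\|v(p)\|+\beta(p)\big)\qquad\forall p\in P .
\end{equation}
Also $\|v(p)\|\le\|A\|D(p)$, since $\|v(\cdot)\|$ is $\|A\|$-Lipschitz and vanishes on $P^*$.

Fix $t>0$ so small that, for all $p\in\Omega$,
\[
t\|A\|\le1,\qquad t\|v(p)\|\le r,\qquad t\ell(1+\|\mu\|_1)\le\tfrac12,\qquad t\beta(p)\le2 .
\]
Let $z:=\bar x-tv(p)$. Then $\|z-\bar x\|\le\min\{r,D(p)\}$. The least norm property gives $\ip{Ap+q}{v(p)}\ge\|v(p)\|^2$ for all $q\in\partial f(\bar x)$. Since $\cL(\bar x,p)=f^*-\beta(p)$, Assumption~\ref{ass} yields
\begin{align*}
\cL(z,p)&\le f^*-\beta(p)-t\|v(p)\|^2+\ell(1+\|\mu\|_1)t^2\|v(p)\|^2\\
&\le f^*-\frac t2\big(\beta(p)^2+\|v(p)\|^2\big).
\end{align*}
By \eqref{hoffman}, (a) holds with $\gamma:=t/(4H^2)$.

(b) Insert this $z$ and $p^*=\Pi_{P^*}(p)$ in \eqref{master} to get
\begin{equation}\label{quad}
\gamma D(p)^2\le\|u\|D(p)+\ip y{x-z}.
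\end{equation}
The last term is at most $(1+\|\bar x\|)(1+\|x\|)\|y\|$. Solving the quadratic inequality gives \eqref{eb} with $\kappa_0:=\max\{1/\gamma,\sqrt{(1+\|\bar x\|)/\gamma}\}$.
\end{proof}

\begin{remark}
The bound \eqref{eb} is Lipschitzian in $u$ but only H\"olderian in $y$. A Lipschitzian bound in both fails already for $\min\{x_1^2:\ x_1+x_2^2\le0\}$, whose only KKT point is the origin. At $x=(-t^2,t)$ and $\mu=2t^2$ one has $y=(0,4t^3)$ and $u=0$, while $D(\mu)=2t^2$. This problem satisfies Assumption~\ref{ass} but not the error bounds of \cite{zc,yzlt}.
\end{remark}

\begin{remark}
Under Assumption~\ref{ass}, Step 1 can always be carried out if $\sigma>0$ and $\omega(t)=\xi t^2$ with $\xi>0$, even when the subproblem has no minimizer. If $p^{k-1}\in P^*$, the pair $(x^k,y^k)=(\bar x,0)$ is admissible. Otherwise, take any sequence of trial pairs with $(1+\|x\|)\|y\|\to0$. The corresponding residuals satisfy $\liminf\|u\|>0$, since otherwise \eqref{eb}, applied at $p^{k-1}-c_ku$, would give $D_{k-1}=0$. Both tests are thus passed after finitely many trials.

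Such a sequence exists. The function $\psi:=\cL_{c_k}(\cdot,p^{k-1})$ is bounded below by $f^*-D_{k-1}^2/(2c_k)$. Let $x_\epsilon$ minimize $\psi+\frac\epsilon2\|\cdot\|^2$. The minimum value tends to $\inf\psi$ as $\epsilon\downarrow0$, so $\epsilon\|x_\epsilon\|^2\to0$, and one may take $y_\epsilon=-\epsilon x_\epsilon$.
\end{remark}

\subsection{The convergence rate}

We now examine the iterations at which, for a given $\xi>0$,
\begin{equation}\label{Q}
(1+\|x^k\|)\|y^k\|\le\xi\|u^k\|^2 .
\end{equation}
The next lemma removes the auxiliary vector $w^k$ from \eqref{fejer}. It does not require $\xi$ to be small, $c_k$ to be large, or $\{x^k\}$ to be bounded. From now on $\eta:=(1-\sigma)/2$, and $\gamma,\kappa_0$ are the constants of Lemma~\ref{lem:eb} for the bounded set of multipliers given by Theorem~\ref{thm:glob}.

\begin{lemma}\label{lem:step}
Suppose that Assumption~\ref{ass} holds. Let $\xi>0$ and $\kappa_1:=\kappa_0(1+\sqrt\xi)$. For every run of Algorithm~\ref{alg} there is an index $k_0$ such that, if $k\ge k_0$ and \eqref{Q} holds, then $D_k\le\kappa_1\|u^k\|$ and
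\begin{equation}\label{locfejer}
\|p^k-p^*\|^2+\eta c_k^2\|u^k\|^2\le\|p^{k-1}-p^*\|^2\qquad\forall p^*\in P^* .
\end{equation}
In particular, $D_k^2+\eta c_k^2\|u^k\|^2\le D_{k-1}^2$ for these $k$.
\end{lemma}

\begin{proof}
The bound on $D_k$ follows from \eqref{eb}. By \eqref{dualstep} and the identity $1-\eta=\sigma+\eta$, it suffices to find $x^*\in X^*$, which may depend on $k$, with
\begin{equation}\label{need}
2\ip{y^k}{x^k-x^*}\le(\sigma+\eta)c_k\|u^k\|^2 .
\end{equation}
Let $W:=\sup_k\|w^k-\bar x\|<\infty$ and $M:=2\xi W/(\eta\cmin)$. If $\|x^k\|\ge M$, then \eqref{ES} and \eqref{Q} give
\[
2\ip{y^k}{x^k-\bar x}\le2\big|\ip{y^k}{x^k-w^{k-1}}\big|+2W\|y^k\|\le\sigma c_k\|u^k\|^2+\eta\cmin\|u^k\|^2,
\]
so \eqref{need} holds with $x^*=\bar x$.

All accumulation points of $\{x^k\}$ lie in $X^*$. Hence all but finitely many of the indices with $\|x^k\|<M$ satisfy $\dist(x^k,X^*)\le\eta\cmin/(2\xi)$. For them, $\|y^k\|\le\xi\|u^k\|^2$ gives \eqref{need} with $x^*=\Pi_{X^*}(x^k)$. The last assertion is \eqref{locfejer} with $p^*=\Pi_{P^*}(p^{k-1})$.
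\end{proof}

We can now state the first main result.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds and that $\omega(t)\le\xi t^2$ for some $\xi>0$ and all small $t>0$. There are constants $\kappa,\gamma>0$, depending only on the problem, $\sigma$, $\xi$ and $(w^0,p^0)$, such that every run of Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item[(a)] The sequence $\{p^k\}$ converges to some $p^\infty\in P^*$, and for all sufficiently large $k$,
\[
D_k\le\rho_kD_{k-1},\qquad\|p^k-p^\infty\|\le\rho_k\|p^{k-1}-p^\infty\|,\qquad\rho_k:=\frac{\kappa}{\sqrt{\kappa^2+c_k^2}} .
\]
Thus the convergence is Q-linear, and Q-superlinear if $c_k\to\infty$.
\item[(b)] For all sufficiently large $k$,
\[
\|u^k\|\le\frac\kappa{c_k}\|u^{k-1}\|,\qquad \|u^k\|\le\frac{D_{k-1}}{\sqrt\eta\,c_k},
\]
and $|f(x^k)-f^*|+\|h(x^k)\|+\|\max\{0,g(x^k)\}\|\le C\|u^k\|$.
\item[(c)] If all subproblems are solved exactly, that is, $y^k=0$ for all $k$, then $D_k\le D_{k-1}/(1+\gamma c_k)$ for every $k\ge1$.
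\end{enumerate}
\end{theorem}

\begin{proof}
(a) We have $u^k\to0$, and $u^k=0$ forces $y^k=0$. So \eqref{Q} holds, and Lemma~\ref{lem:step} applies, for all large $k$. In particular $D_k\to0$. For large $k$ and $l\ge k$, \eqref{locfejer} gives $\|p^l-\Pi_{P^*}(p^k)\|\le D_k$, and hence $\|p^l-p^k\|\le2D_k$. Therefore $\{p^k\}$ converges to a point $p^\infty\in P^*$, and
\begin{equation}\label{tail}
D_k\le\|p^k-p^\infty\|\le2D_k\le2\kappa_1\|u^k\| .
\end{equation}
Put $\kappa:=2\kappa_1/\sqrt\eta$. By \eqref{tail},
\[
\eta c_k^2\|u^k\|^2\ge\frac{c_k^2}{\kappa^2}\|p^k-p^\infty\|^2\ge\frac{c_k^2}{\kappa^2}D_k^2 .
\]
Inserting these bounds in \eqref{locfejer}, with $p^*=p^\infty$ and with $p^*=\Pi_{P^*}(p^{k-1})$, proves (a).

(b) Lemma~\ref{lem:step} gives $\sqrt\eta\,c_k\|u^k\|\le D_{k-1}\le\kappa_1\|u^{k-1}\|$, which implies the two displayed bounds. By the definition of $u^k$, the numbers $\|h(x^k)\|$ and $\|\max\{0,g(x^k)\}\|$ are at most $\|u^k\|$. If $\mu_i^k>0$, the corresponding component of $u^k$ equals $-g_i(x^k)$. Hence $\cL(x^k,p^k)=f(x^k)-\ip{p^k}{u^k}$. Now \eqref{subdiff} with $z=\bar x$ and $q=p^\infty$ yields
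\[
\ip{p^\infty}{u^k}\le f(x^k)-f^*\le\ip{p^k}{u^k}+\ip{y^k}{x^k-\bar x}.
\]
The last term is $O(\|u^k\|^2)$ by \eqref{Q}, and $\{p^k\}$ is bounded.

(c) With $y^k=0$, Lemma~\ref{lem:eb}(a) and \eqref{master} give $\ip{u^k}{p^k-p^*}\ge\gamma D_k^2$ for all $p^*\in P^*$. In particular $\|u^k\|\ge\gamma D_k$. The identity in \eqref{dualstep} with $p^*=\Pi_{P^*}(p^{k-1})$ then gives $D_{k-1}^2\ge(1+\gamma c_k)^2D_k^2$.
\end{proof}

A rule going back to Powell \cite{pow} raises the penalty only when the residual decreases too slowly. That such rules keep the penalty bounded has been proved under second-order conditions \cite{bfm,fs}. For our class of problems no such condition is needed.

\begin{corollary}\label{cor:pen}
Let the hypotheses of Theorem~\ref{thm:main} hold.
\begin{enumerate}
\item[(a)] Fix $\theta\in(0,1)$. For $k\ge2$, let $c_{k+1}=c_k$ if $\|u^k\|\le\theta\|u^{k-1}\|$, and $c_{k+1}=2c_k$ otherwise. Then $c_k$ is eventually constant, and $\|u^k\|\le\theta\|u^{k-1}\|$ for all large $k$.
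\item[(b)] If $X^*$ is bounded and $f,g_1,\dots,g_{m_2}$ are real analytic on $\cX$, then $\dist(x^k,X^*)\to0$ R-linearly, and R-superlinearly if $c_k\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Otherwise $c_k\to\infty$. Theorem~\ref{thm:main}(b) then gives $\|u^k\|\le\theta\|u^{k-1}\|$ for all large $k$, so the penalty stops growing. This is a contradiction.

(b) The function $\pi(x):=\max\{f(x)-f^*,\|h(x)\|,\|\max\{0,g(x)\}\|\}$ is nonnegative, convex, continuous and subanalytic. Its zero set $X^*$ is bounded, so all its sublevel sets are bounded. By Theorem~\ref{thm:main}(b), $\pi(x^k)\le CD_{k-1}$ for large $k$. Thus $\{x^k\}$ and $X^*$ lie in a closed ball. On that ball, the \L ojasiewicz inequality \cite[Theorem~6.4]{bm} gives $\dist(x,X^*)\le C\pi(x)^\alpha$ for some $\alpha>0$. It remains to apply Theorem~\ref{thm:main}(a).
\end{proof}

\begin{remark}
The additional test in \cite[Proposition~2]{es} is $c_k\|y^k\|\le\xi\|p^k-p^{k-1}\|^2$. If $\{c_k\}$ and $\{x^k\}$ are bounded, it implies \eqref{Q} with another constant. Theorem~\ref{thm:main} therefore applies to all such runs of that method.
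\end{remark}

\begin{remark}
Neither the upper expansion nor the polyhedrality in Assumption~\ref{ass} can be dropped. The problem $\min\{\frac23|x|^{3/2}:x=0\}$ violates only the former and has $d(\lambda)=-|\lambda|^3/3$. The problem $\min\{\|x\|+\frac12\|x\|^2-x_1:x_2=0\}$ in $\R^2$ violates only the latter and has $d(\lambda)=-\frac12(\sqrt{1+\lambda^2}-1)^2$. In both cases $d'(\lambda)=o(|\lambda|)$. The exact method with a constant penalty $c$ satisfies $\lambda^k-\lambda^{k-1}=c\,d'(\lambda^k)$, so $\lambda^k/\lambda^{k-1}\to1$ whenever $\lambda^0\neq0$.
\end{remark}

\subsection{Necessity of the quadratic tolerance}

The second main result shows that a tolerance which is not $O(t^2)$ gives no better worst-case residual rate than the one in Theorem~\ref{thm:glob}. It applies in particular to $\omega\equiv+\infty$ and to $\omega(t)=\xi t^q$ with $q<2$ and $\xi>0$.

\begin{theorem}\label{thm:neg}
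Suppose that $\limsup_{t\downarrow0}\omega(t)/t^2=\infty$, and let $\{\varepsilon_k\}$ be a positive sequence tending to zero. There is a convex $C^\infty$ function $f$ on $\R^2$ with a Lipschitz gradient such that the problem
\begin{equation}\label{bad}
\min\{f(x):\ x_1=0\}
\end{equation}
has the origin as its only KKT point, and the following hold for every $\sigma\in(0,1)$.
\begin{enumerate}
\item[(a)] For every positive nondecreasing sequence $\{c_k\}$, some run of Algorithm~\ref{alg} satisfies $D_k>D_{k-1}$ for all odd $k$.
\item[(b)] For every constant penalty $c>0$, some run satisfies
\[
\min_{1\le i\le k}\,\min\{D_i,\|u^i\|\}\ge\frac{\varepsilon_k}{\sqrt k}\qquad\text{for infinitely many }k .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the function.} By the hypothesis on $\omega$, we can successively choose $t_1,t_2,\ldots>0$ such that
\begin{equation}\label{scales}
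\begin{gathered}
t_j\le2^{-j^2},\qquad t_{j+1}\le t_j/32,\qquad\omega(t_j)\ge256^jt_j^2,\\
\varepsilon_k\le32^{-j}\quad\text{for all }k\ge256^{-j}t_j^{-2}.
\end{gathered}
\end{equation}
Let $\chi$ be an odd $C^\infty$ function that vanishes outside $\{\frac12<|s|<2\}$ and has $\chi(1)=1$. Put
\[
b(s):=\sum_{j\ge1}j\,t_j\,\chi(4^js).
\]
The summands are nonzero on disjoint sets. The series and all its termwise derivatives converge uniformly, since $t_j\le2^{-j^2}$. Thus $b$ is $C^\infty$, $b(0)=0$ and $b(\pm4^{-j})=\pm jt_j$. Define $B$ by $B(0)=B'(0)=0$ and $B''=(b')^2+(b'')^2$, and let
\[
F(x):=(2+x_2^2)\,x_1^2+x_1b(x_2)+B(x_2).
\]
For $|x_2|\le\frac12$, the second derivatives of $F$ satisfy $F_{11}\ge4$ and
\begin{gather*}
F_{22}=2x_1^2+x_1b''+(b')^2+(b'')^2\ge\tfrac74x_1^2+(b')^2,\\
F_{12}^2=(4x_1x_2+b')^2\le6x_1^2+3(b')^2\le F_{11}F_{22}.
\end{gather*}
Hence $F$ is convex on this strip.

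Let $\varphi$ be a compactly supported $C^\infty$ function equal to $1$ for $\|x\|\le\frac12$. Let $\Theta$ be a convex nondecreasing $C^\infty$ function that vanishes on $(-\infty,\frac1{16}]$ and has the constant slope $\sup_x\|\nabla^2(\varphi F)(x)\|$ on $[\frac14,\infty)$. Set
\[
f(x):=\varphi(x)F(x)+\Theta(\|x\|^2).
\]
The Hessian of $f$ is bounded, and it is positive semidefinite both for $\|x\|<\frac12$ and for $\|x\|\ge\frac12$. Moreover, $f=F$ for $\|x\|\le\frac14$. We have $\nabla f(0)=0$ and $f(0,s)=B(s)>0$ for $0<|s|\le\frac14$. So \eqref{bad} has the unique solution $0$ and the unique multiplier $0$.

Suppose that $j\ge2$, $|x_1|=t_j$ and $|x_2|\le4^{-j}$. Then $\|x\|<\frac14$. On $[-4^{-j},4^{-j}]$ only the summands of $b$ with index $i\ge j$ can be nonzero, and $i\,t_i16^i$ is nonincreasing in $i$ by \eqref{scales}. So $|b'|$ and $|b''|$ are at most $C_\chi j\,t_j16^j$ on this interval, where $C_\chi$ depends only on $\chi$. It follows that, for all large $j$,
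\begin{equation}\label{small}
\begin{aligned}
|\partial_2f(x)|&=|2x_1^2x_2+x_1b'(x_2)+B'(x_2)|\\
&\le\big(2+C_\chi j16^j+2C_\chi^2j^264^j\big)t_j^2\le\delta_j:=128^jt_j^2 .
\end{aligned}
\end{equation}
Note that $\delta_j/t_j\to0$. Given $\sigma\in(0,1)$, fix $j_0\ge6$ such that \eqref{small} holds and $2\delta_j\le\sqrt\sigma\,t_j$ for all $j\ge j_0$.

\medskip
\emph{Step 2: admissible multiplier sequences.} Let real numbers $p^k$ and $a_k$ and integers $j(k)\ge j_0$ satisfy, for all $k\ge1$,
\begin{equation}\label{adm}
\begin{gathered}
p^k=p^{k-1}+c_ka_k,\qquad|a_k|=t_{j(k)},\qquad|p^k|\le(j(k)-6)\,t_{j(k)},\\
\sum_{i\ge1}c_i\,\delta_{j(i)}\le\frac18 .
\end{gathered}
\end{equation}
We claim that $\{p^k\}$ is the multiplier sequence of a run with $w^0=(1,0)$, $u^k=-a_k$ and $\|y^k\|\le2\delta_{j(k)}$.

Suppose that the first $k-1$ iterations have been constructed, and write $w=w^{k-1}$ and $j=j(k)$. By \eqref{adm}, $\|w-w^0\|\le\frac14$. Consider the points $x=(a_k,s)$ with $|s|\le4^{-j}$. Each of them gives the new multiplier $p^k$, and the gradient $y$ of the subproblem at $x$ satisfies
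\[
y_1=(4+2s^2)a_k+b(s)+p^k,\qquad|y_2|=|\partial_2f(x)|\le\delta_j<t_j .
\]
Moreover, $w_1-a_k\ge\frac12$ and $|w_2-s|\le\frac12$. At $s=\pm4^{-j}$ we have
\[
\pm y_1\ge jt_j-5t_j-(j-6)t_j=t_j,
\]
and therefore $\pm\ip{w-x}y\ge(t_j-\delta_j)/2>0$. By continuity there is an $s$ with $\ip{w-x}y=0$. At that point $|y_1|\le|y_2|$, so $\|y\|\le2\delta_j$. Hence
\[
\|y\|^2\le\sigma t_j^2\qquad\text{and}\qquad(1+\|x\|)\|y\|\le4\delta_j\le256^jt_j^2\le\omega(t_j).
\]
Both \eqref{ES} and \eqref{OM} hold, and the claim follows by induction.

\medskip
\emph{Step 3: proof of (a).} Choose increasing integers $n_l\ge\max\{j_0,6+2c_{2l}\}$, $l\ge1$, such that
\[
c_{2l}\,\delta_{n_l}\le2^{-l-4}\qquad\text{and}\qquad c_{2l+2}\,t_{n_{l+1}}\le\tfrac12c_{2l}\,t_{n_l}.
\]
Set $j(2l-1)=j(2l)=n_l$, $a_{2l-1}=t_{n_l}$, $a_{2l}=-t_{n_l}$ and $p^k:=-\sum_{i>k}c_ia_i$. Then
\[
p^{2l}=\sum_{i>l}(c_{2i}-c_{2i-1})\,t_{n_i}\ge0\qquad(l\ge0).
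\]
For $l\ge1$ we have $p^{2l}\le c_{2l}t_{n_l}$ and $p^{2l-1}=p^{2l}+c_{2l}t_{n_l}\le2c_{2l}t_{n_l}$. So \eqref{adm} holds. Finally, $p^{2l-1}=p^{2l-2}+c_{2l-1}t_{n_l}>p^{2l-2}\ge0$, which is (a).

\medskip
\emph{Step 4: proof of (b).} Put $N_j:=\lceil256^{-j}t_j^{-2}\rceil$ and $q_j:=c\sum_{i\ge j}t_i\in[ct_j,2ct_j]$. Since $(2N_j+1)\delta_j\le2^{1-j}+3\delta_j$ is summable, there is an integer $J\ge\max\{j_0,6+3c\}$ with
\[
c\sum_{j\ge J}(2N_j+1)\delta_j\le\frac18 .
\]
Start at $p^0=q_J$ and go through phases $j=J,J+1,\dots$. Phase $j$ consists of $N_j$ pairs of steps with $a_k=t_j$ and then $a_k=-t_j$, followed by one more step with $a_k=-t_j$. The multiplier thus alternates between $q_j+ct_j$ and $q_j$, and ends the phase at $q_{j+1}$. It stays in $[0,3ct_j]$ during the phase, so \eqref{adm} holds.

Let $k$ be the last but one step of phase $j$. For all $1\le i\le k$ we have $\|u^i\|\ge t_j$ and $D_i\ge ct_j$. Since $k\ge N_j$, \eqref{scales} gives $t_j\sqrt k\ge16^{-j}\ge2^j\varepsilon_k$. The inequality in (b) therefore holds at this $k$ whenever $2^jc\ge1$.
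\end{proof}

\begin{corollary}
Fix $\sigma\in(0,1)$ and a positive nondecreasing sequence $\{c_k\}$. The multipliers converge Q-linearly in every run of Algorithm~\ref{alg}, on every problem satisfying Assumption~\ref{ass}, if and only if $\omega(t)=O(t^2)$ as $t\downarrow0$.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:main}(a) and Theorem~\ref{thm:neg}(a).
\end{proof}

\begin{remark}
By Theorem~\ref{thm:main}(c), the exact method converges Q-linearly on \eqref{bad} from its first iteration. The loss of speed is due entirely to the error criterion. So, in the absence of the error bound assumed in \cite{zc}, the original criterion does not preserve fast convergence. Theorem~\ref{thm:neg} concerns the iterates that the tests accept, and makes no claim about a particular inner solver.
\end{remark}

\section{Two Variants}\label{sec:var}

\subsection{Imposing the quadratic test only when progress is slow}

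On regular problems, \eqref{Q} may ask for more accuracy than is useful. If an R-linear rate suffices, this can be avoided with one scalar of memory. Fix $\theta\in(0,1)$, put $r_k:=\min_{1\le i\le k}\|u^i\|$ and $r_0:=+\infty$, and consider the progress test
\begin{equation}\label{P}
\|u^k\|\le\theta\,r_{k-1}.
\end{equation}

\begin{theorem}\label{thm:safe}
In Algorithm~\ref{alg}, replace \eqref{OM} by the requirement that at least one of \eqref{Q} and \eqref{P} holds.
\begin{enumerate}
\item[(a)] If Assumption~\ref{ass} holds and $\bar c:=\sup_kc_k<\infty$, then $\{p^k\}$ converges R-linearly to a point of $P^*$, and $(y^k,u^k)\to0$ R-linearly.
\item[(b)] Suppose, as in \cite{zc}, that there are $\hat\kappa,\epsilon>0$ with $\dist((x,p),X^*\times P^*)\le\hat\kappa\|(y,u)\|$ whenever $(y,u)\in\partial\cL(x,p)$ and $\|(y,u)\|\le\epsilon$. If $\cmin$ is large enough, depending on the problem, $\sigma$, $\theta$ and the starting point, then at every iteration each trial pair that satisfies \eqref{ES} also satisfies \eqref{P}.
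\end{enumerate}
\end{theorem}

\begin{proof}
Every run of this variant is a run of Algorithm~\ref{alg} with $\omega\equiv+\infty$, so Theorem~\ref{thm:glob} applies. In case (a), Lemma~\ref{lem:step} applies as well.

(a) If some $r_k$ vanishes, then \eqref{P} at a later step forces $u=0$ and $y=0$. Hence \eqref{Q} holds at all later steps, and the proof of Theorem~\ref{thm:main} applies. Assume now that $r_k>0$ for all $k$. Let $k_0\ge2$ be as in Lemma~\ref{lem:step}, and put
\[
K:=\frac{\bar c\,\theta}{1-\theta},\qquad V_k:=D_k+Kr_k .
\]

Let $k\ge k_0$. If \eqref{P} holds, then $r_k\le\theta r_{k-1}$ and $D_k\le D_{k-1}+\bar c\,\theta r_{k-1}$, so $V_k\le V_{k-1}$. If \eqref{P} fails, then \eqref{Q} holds. Lemma~\ref{lem:step} then gives $D_k\le\rho D_{k-1}$ with a fixed $\rho<1$, and $\theta r_{k-1}<\|u^k\|\le CD_{k-1}$. Thus $V_{k-1}\le CD_{k-1}$, and
\[
V_k\le V_{k-1}-(1-\rho)D_{k-1}\le\rho'V_{k-1}
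\]
with a fixed $\rho'<1$. In both cases,
\begin{equation}\label{prod}
V_k\le V_{k-1},\qquad V_kr_k\le\max\{\theta,\rho'\}\,V_{k-1}r_{k-1},\qquad\|u^k\|\le CV_{k-1}.
\end{equation}

Next, apply \eqref{quad} at iteration $i$ and split $x^i-z=(x^i-w^{i-1})+(w^{i-1}-z)$. By \eqref{ES} and the boundedness of $w^i$, $p^i$, $u^i$ and $c_i$, we obtain $D_i^2\le C\|u^i\|$ for all $i$. Since $0<r_k\to0$, for large $k$ we have $r_k=r_i=\|u^i\|$ for some $i\in[k_0,k]$. Hence $V_k^2\le V_i^2\le Cr_k$, and so $V_k^3\le CV_kr_k$. By \eqref{prod}, $V_k$ and $u^k$ tend to zero R-linearly. The claim follows from $\|p^k-p^{k-1}\|\le\bar c\|u^k\|$ and $\|y^k\|\le\|u^k\|$.

(b) We use the one-step estimates of \cite{zc}. Let $(x,y)$ be a trial pair at iteration $k$ that satisfies \eqref{ES}, with residual $u$. Inequalities \eqref{dualstep} and \eqref{fejer} apply to it. By \eqref{fejer}, $c_k\|u\|$ is bounded in terms of $\sigma$ and the starting point. So, for large $\cmin$, we have $\|(y,u)\|\le\sqrt2\|u\|\le\epsilon$, and the error bound applies to all such pairs, including the accepted ones. For $k\ge2$ and $\cmin\ge6\hat\kappa$, \eqref{dualstep} then gives
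\[
2\hat\kappa^2\|u^{k-1}\|^2\ge D_{k-1}^2\ge c_k^2\|u\|^2-2c_k\|y\|\dist(x,X^*)\ge(c_k^2-3\hat\kappa c_k)\|u\|^2\ge\tfrac12c_k^2\|u\|^2 .
\]
If also $\cmin\ge2\hat\kappa/\theta$, then $\|u\|\le\theta\|u^{k-1}\|$. By induction $r_{k-1}=\|u^{k-1}\|$, so \eqref{P} holds. For $k=1$ it holds trivially.
\end{proof}

\subsection{Convergence of the primal sequence}

When the subproblems have many minimizers, no test on residuals alone can make $\{x^k\}$ converge. The proximal method of multipliers \cite{roc76} does have a convergent primal sequence, but its rate analysis rests on a primal-dual error bound. This conflict is discussed in \cite[Sect.~1]{cst}. Under Assumption~\ref{ass} it can be resolved by letting the proximal weight vanish geometrically.

\begin{center}
\fbox{\begin{minipage}{.96\textwidth}
\begin{algo}\label{alg2}
{\bf A relative error method with a vanishing proximal term.}
\end{algo}
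Let $\sigma\in[0,1)$, $\theta\in(0,1)$, $c_1>0$, $p^0\in P$ and $w^0\in\cX$, and put $\tau_k:=\theta^{2k}$. For $k=1,2,\dots$,
\begin{enumerate}
\item[\bf 1.] find $x^k$ and $y^k\in\partial_x\cL_{c_k}(x^k,p^{k-1})$ such that, with $u^k$ and $p^k$ defined as in Algorithm~\ref{alg} and $w^k:=w^{k-1}-(c_k/\tau_k)y^k$,
\begin{equation}\label{HPE}
\tau_k\|x^k-w^k\|^2\le\sigma\Delta_k,\qquad\Delta_k:=\tau_k\|x^k-w^{k-1}\|^2+\|p^k-p^{k-1}\|^2;
\end{equation}
\item[\bf 2.] set $c_{k+1}:=c_k\big(1+\min\{1,\|p^k-p^{k-1}\|^2/\tau_k\}\big)$.
\end{enumerate}
\end{minipage}}
\end{center}

Step 1 can always be carried out, because the minimizer of $\cL_{c_k}(\cdot,p^{k-1})+\frac{\tau_k}{2c_k}\|\cdot-w^{k-1}\|^2$ gives $x^k=w^k$. The test \eqref{HPE} is the hybrid proximal extragradient criterion of \cite{ss} in a variable metric \cite{pls}; see \cite{ylct} for its use with augmented Lagrangians. Those analyses, like that of \cite{yzlt}, keep the proximal weight bounded away from zero.

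\begin{theorem}\label{thm:primal}
Suppose that Assumption~\ref{ass} holds. In every run of Algorithm~\ref{alg2}, the penalties $c_k$ are bounded, $(x^k,p^k)$ converges to a KKT point $(x^\infty,p^\infty)$, and
\[
\|p^k-p^\infty\|+\|u^k\|=o(\theta^k),\qquad\|y^k\|=o(\theta^{2k}).
\]
\end{theorem}

\begin{proof}
For $(x^*,p^*)\in X^*\times P^*$ let $\Gamma_k:=\ip{y^k}{x^k-x^*}+\ip{u^k}{p^k-p^*}$, which is nonnegative by \eqref{master}. Expanding squares gives
\[
\tau_k\big(\|w^k-x^*\|^2-\|w^{k-1}-x^*\|^2\big)=\tau_k\big(\|x^k-w^k\|^2-\|x^k-w^{k-1}\|^2\big)-2c_k\ip{y^k}{x^k-x^*}.
\]
With \eqref{HPE} and the identity in \eqref{dualstep}, this yields
\begin{equation}\label{energy}
\tau_k\|w^k-x^*\|^2+\|p^k-p^*\|^2+2\eta\Delta_k+2c_k\Gamma_k\le\tau_k\|w^{k-1}-x^*\|^2+\|p^{k-1}-p^*\|^2 .
\end{equation}
By \eqref{HPE} we also have
\begin{equation}\label{ybound}
c_k\|y^k\|=\tau_k\|w^k-w^{k-1}\|\le2\sqrt{\tau_k\Delta_k}.
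\end{equation}
Since $\tau_k$ decreases, \eqref{energy} shows that $\{p^k\}$ and $\{\sqrt{\tau_k}\,w^k\}$ are bounded and that $\Delta_k\to0$. Hence $\sqrt{\tau_k}(1+\|x^k\|)$ is bounded. It follows that $u^k\to0$ and, by \eqref{ybound}, that $(1+\|x^k\|)\|y^k\|\to0$. Lemma~\ref{lem:eb}, applied with $\Omega=\{p^k:k\ge0\}$, gives $D_k\to0$.

We next show that $\{c_k\}$ is bounded. Take $x^*=\bar x$ and $p^*=\Pi_{P^*}(p^{k-1})$. The point $z$ of Lemma~\ref{lem:eb}(a) for $p^k$ satisfies $\|z-\bar x\|\le D_k$, so \eqref{master} gives $\Gamma_k\ge\gamma D_k^2-\|y^k\|D_k$. By \eqref{ybound}, for all large $k$,
\[
2c_k\|y^k\|D_k\le\eta\Delta_k+\frac{4\tau_k}{\eta}D_k^2\le\eta\Delta_k+\|p^k-p^*\|^2 .
\]
Inserting these two estimates in \eqref{energy} and dividing by $\tau_k$, we obtain
\begin{equation}\label{scaled}
\|w^k-\bar x\|^2+\frac{2\gamma c_k}{\tau_k}D_k^2+\eta\frac{\Delta_k}{\tau_k}\le\|w^{k-1}-\bar x\|^2+\frac{D_{k-1}^2}{\tau_k}.
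\end{equation}
Put $e_k:=\theta^{-k}\|p^k-p^{k-1}\|$. By Step 2, $\{c_k\}$ is bounded if and only if $\sum_ke_k^2<\infty$. If it were unbounded, then $2\gamma c_k/\tau_k\ge1/\tau_{k+1}$ for all large $k$. Then \eqref{scaled} would telescope and give $\sum_ke_k^2\le\sum_k\Delta_k/\tau_k<\infty$, a contradiction. So $\{c_k\}$ is bounded and $\{e_k\}$ is square summable.

Consequently $\{p^k\}$ converges, and its limit $p^\infty$ lies in $P^*$ because $D_k\to0$. Moreover,
\[
\nu_k:=\theta^{-k}\|p^{k-1}-p^\infty\|\le\sum_{i\ge0}\theta^ie_{k+i},
\]
so $\{\nu_k\}$ is square summable by Minkowski's inequality. This proves the rates for $p^k$ and $u^k$.

Finally, divide \eqref{energy}, with $p^*=p^\infty$, by $\tau_k$. For every $x^*\in X^*$,
\[
\|w^k-x^*\|^2+2\eta\Delta_k/\tau_k\le\|w^{k-1}-x^*\|^2+\nu_k^2 .
\]
Hence $\|w^k-x^*\|$ converges and $\Delta_k/\tau_k\to0$. The latter gives $x^k-w^{k-1}\to0$ and, by \eqref{ybound}, $\|y^k\|=o(\tau_k)$. The bounded sequence $\{x^k\}$ has an accumulation point $x^\infty$, which lies in $X^*$ because the graph of $\partial\cL$ is closed. The convergent sequence $\|w^k-x^\infty\|$ then has limit zero, and so $x^k\to x^\infty$.
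\end{proof}

\section{Conclusions}\label{sec:con}

On convex programs that have a KKT point and satisfy the smoothness conditions of Assumption~\ref{ass}, fast dual convergence of the augmented Lagrangian method needs no regularity of the solution. It depends on the accuracy of the subproblems. Among tests of the form \eqref{OM} added to the criterion of Eckstein and Silva with $\sigma>0$, the tolerances of order $O(t^2)$ are exactly those that guarantee it. For an implementation with bounded penalties, it is enough to enforce this accuracy when the residual stalls, at the price of an R-linear rate in place of a Q-linear one. A vanishing proximal term makes the primal sequence converge as well. The rates for the inexact methods are asymptotic and count outer iterations, and their constants involve a Hoffman constant at a solution. The cost of the inner iterations is not analyzed here.

\begin{thebibliography}{99}\small

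\bibitem{as} M.~M. Alves and B.~F. Svaiter, A note on Fej\'er-monotone sequences in product spaces and its applications to the dual convergence of augmented Lagrangian methods, \emph{Math. Program.} 155 (2016), 613--616.

\bibitem{ber} D.~P. Bertsekas, \emph{Constrained Optimization and Lagrange Multiplier Methods}, Academic Press, 1982.

\bibitem{bm} E. Bierstone and P.~D. Milman, Semianalytic and subanalytic sets, \emph{Publ. Math. IH\'ES} 67 (1988), 5--42.

\bibitem{bfm} E.~G. Birgin, D. Fern\'andez and J.~M. Mart\'{\i}nez, The boundedness of penalty parameters in an augmented Lagrangian method with constrained subproblems, \emph{Optim. Methods Softw.} 27 (2012), 1001--1024.

\bibitem{cst} Y. Cui, D.~F. Sun and K.-C. Toh, On the R-superlinear convergence of the KKT residuals generated by the augmented Lagrangian method for convex composite conic programming, \emph{Math. Program.} 178 (2019), 381--415; arXiv:1706.08800.

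\bibitem{es} J. Eckstein and P.~J.~S. Silva, A practical relative error criterion for augmented Lagrangians, \emph{Math. Program.} 141 (2013), 319--348.

\bibitem{fs} D. Fern\'andez and M.~V. Solodov, Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition, \emph{SIAM J. Optim.} 22 (2012), 384--407.

\bibitem{hes} M.~R. Hestenes, Multiplier and gradient methods, \emph{J. Optim. Theory Appl.} 4 (1969), 303--320.

\bibitem{hof} A.~J. Hoffman, On approximate solutions of systems of linear inequalities, \emph{J. Res. Nat. Bur. Standards} 49 (1952), 263--265.

\bibitem{iks} A.~F. Izmailov, A.~S. Kurennoy and M.~V. Solodov, Local convergence of the method of multipliers for variational and optimization problems under the noncriticality assumption, \emph{Comput. Optim. Appl.} 60 (2015), 111--140.

\bibitem{lrs} X. Li, R.~T. Rockafellar and D.~F. Sun, Semidefinite implementations of the proximal point algorithm and consequences for progressive decoupling in optimization, arXiv:2609.23519, 2026.

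\bibitem{ldz} F.-Y. Liao, L. Ding and Y. Zheng, Inexact augmented Lagrangian methods for conic programs: quadratic growth and linear convergence, arXiv:2410.22683, 2024.

\bibitem{luque} F.~J. Luque, Asymptotic convergence analysis of the proximal point algorithm, \emph{SIAM J. Control Optim.} 22 (1984), 277--293.

\bibitem{pls} L.~A. Parente, P.~A. Lotito and M.~V. Solodov, A class of inexact variable metric proximal point algorithms, \emph{SIAM J. Optim.} 19 (2008), 240--260.

\bibitem{pow} M.~J.~D. Powell, A method for nonlinear constraints in minimization problems, in \emph{Optimization} (R. Fletcher, ed.), Academic Press, 1969, 283--298.

\bibitem{rocbook} R.~T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

\bibitem{roc76} R.~T. Rockafellar, Augmented Lagrangians and applications of the proximal point algorithm in convex programming, \emph{Math. Oper. Res.} 1 (1976), 97--116.

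\bibitem{roc23} R.~T. Rockafellar, Convergence of augmented Lagrangian methods in extensions beyond nonlinear programming, \emph{Math. Program.} 199 (2023), 375--420.

\bibitem{rw} R.~T. Rockafellar and R.~J.-B. Wets, \emph{Variational Analysis}, Springer, 1998.

\bibitem{ss} M.~V. Solodov and B.~F. Svaiter, A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator, \emph{Set-Valued Anal.} 7 (1999), 323--345.

\bibitem{ylct} L. Yang, L. Liang, H.~T.~M. Chu and K.-C. Toh, A corrected inexact proximal augmented Lagrangian method with a relative error criterion for a class of group-quadratic regularized optimal transport problems, \emph{J. Sci. Comput.} 99 (2024), article 79.

\bibitem{yzlt} L. Yang, J. Zhu, L. Liang and K.-C. Toh, Convergence analysis of a relative-type inexact preconditioned proximal ALM for convex nonlinear programming, arXiv:2510.25261, 2025.

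\bibitem{zc} X.-Y. Zhao and L. Chen, On the linear and asymptotically superlinear convergence rates of the augmented Lagrangian method with a practical relative error criterion, arXiv:1910.06937, 2019.

\end{thebibliography}

\end{document}
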